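# Sharp rates for recovering bounded-slope concave utilities from multivariate robust stochastic dominance

Claude

*Autonomous unpublished manuscript*

**Abstract** Multivariate robust second-order stochastic dominance compares random vectors through a min-biaffine scalarization with $T$ pieces, under every measure of an ambiguity set. We determine how much expected utility a decision maker can lose by accepting a vector that dominates the benchmark in this sense. Outcomes lie in $[0,1]^m$ with $m\ge2$, utilities are concave with marginal utilities in $[1,\Lambda]$, and constants depend on $m$ and $\Lambda>1$. For every ambiguity set between a density ratio neighbourhood and a total variation ball of small radius $\rho$, the worst-case loss is of exact order $\min\{n^{-2/m},(\rho n)^{-2/(m-1)}\}$. Here $n=T$ if all $T$-piece scalarizations are imposed, and $n=1+\log T$ for the best single scalarization function with $m$-dimensional scalarization vectors. A fixed amount of ambiguity thus removes exactly one dimension from the rate. For density ratio neighbourhoods, the order remains $n^{-2/(m-1)}$ for each fixed ratio strictly between $1$ and $\Lambda$, and the loss vanishes once the ratio reaches $\Lambda$.

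**Keywords** Multivariate stochastic order · Robust preference · Min-biaffine scalarization · Expected utility · Lower bound

**Mathematics Subject Classification** 60E15 · 90C15 · 41A46 · 52A41

## 1 Introduction

Second-order stochastic dominance expresses the unanimous preference of risk-averse decision makers, and it has served as a constraint in optimization since the work of Dentcheva and Ruszczyński [1]. For random vectors, one may compare the expectations of multivariate concave utilities [2,3], or one may scalarize first and then apply the univariate order. Linear scalarizations were studied in [4]. Noyan and Rudolf [5] proposed the richer class of min-biaffine functions, which are minima of $T$ biaffine pieces.

Dominance under all measures of an ambiguity set was introduced in [6], and approximation schemes were developed in [7,8]. Chen, Mei and Liu [9] combined this idea with min-biaffine scalarization. Their Proposition 3.1 shows that the resulting relation guarantees an expected utility inequality for mixtures of scalarized utilities. We ask how far this guarantee extends to other concave utilities. The model offers two ways to strengthen it: more pieces, or a larger ambiguity set. We compute the trade-off between them.

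Without ambiguity, linear scalarization is known to be weaker than the utility-based order; see [2,10,11]. Tests with boundedly many pieces go back to Blackwell's $k$-decision problems [12]. Their weakness is related to extremal convex functions [13] and to the inapproximability of simplices by polytopes of small depth [14]. The best general guarantee we know is $O(T^{-2/m})$. It follows from the polytope approximation theorem of Dudley [15] and of Bronshtein and Ivanov [16], and it makes no use of ambiguity. The classical lower bound for that theorem concerns a single polytope. It does not apply here, because a dominance relation certifies arbitrary sums of its test functions.

Utilities with bounded marginal utilities are standard in multivariate almost stochastic dominance [17]. Light [18] and Müller and Wiesel [19] recently characterized such orders by optimal transport, through inequalities in which expected gains must exceed a multiple of expected losses. The same inequality describes dominance over a density ratio neighbourhood (Lemma 2.1). To our knowledge, the joint effect of ambiguity and of the number of pieces has not been quantified.

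We fix $m\ge2$ and $\Lambda>1$, and consider outcomes in $[0,1]^m$ and concave utilities with marginal utilities in $[1,\Lambda]$. Our contribution has four parts.

- Firstly, ambiguity of small radius $\rho$ reduces the number of pieces that guarantees a loss of at most $\varepsilon$ from order $\varepsilon^{-m/2}$ to order $\min\{\varepsilon^{-m/2},\rho^{-1}\varepsilon^{-(m-1)/2}\}$, when all scalarizations with that many pieces are imposed.
- Secondly, this order is optimal, uniformly in $\rho$, even for total variation balls.
- Thirdly, for a single scalarization function, as in the definition in [9], the same expression gives the exact order of the *logarithm* of the number of pieces needed as $\varepsilon\to0$.
- Finally, for density ratio neighbourhoods with a fixed ratio $\Gamma$, we find the order of the worst-case loss for every $\Gamma$:

| | $\Gamma=1$ | $1<\Gamma<\Lambda$ | $\Gamma\ge\Lambda$ |
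|---|---|---|---|
| all $T$-piece scalarizations | $T^{-2/m}$ | $T^{-2/(m-1)}$ | $0$ |
| best single $T$-piece scalarization | $(1+\log T)^{-2/m}$ | $(1+\log T)^{-2/(m-1)}$ | $0$ |

The last column is elementary and is essentially contained in [17,18]. The upper bounds in the first column follow readily from classical approximation and entropy estimates [15,16,20]. The main new results are the middle column, the sharp transition between the first two columns, and the lower bounds.

Section 2 fixes the setting. Section 3 proves the upper bounds. Section 4 constructs utilities whose kinks cannot be followed by min-biaffine functions. Section 5 derives the sharp rates and applies them to dominance-constrained optimization. Section 6 concludes.

## 2 Preliminaries

Throughout, $m\ge2$, $\Lambda>1$ and $I=[0,1]^m$. We write $x=(x',x_m)$ with $x'\in\mathbb R^{m-1}$. The unit vectors are $e_i$, and $\mathbf 1=(1,\dots,1)$. The closed Euclidean ball of radius $s$ about $0$ in $\mathbb R^m$ is $B(s)$, and $B'$ is the unit ball of $\mathbb R^{m-1}$. For a concave function $u$, $\partial u$ is its superdifferential. The symbols $\lesssim,\gtrsim,\asymp$ hide positive constants depending only on $m$, $\Lambda$ and any parameter shown as a subscript.

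Let $\mathcal A_n$ be the set of minima of at most $n$ affine functions on $\mathbb R^m$ with nonnegative slopes. A *$T$-piece scalarization* is a pair $(\theta,C)$, where $C\subset\mathbb R^m_+$ is nonempty and convex and
$$\theta(c,x)=\min_{1\le t\le T}\{a_t(c)^\top x+b_t(c)\}.$$
Here $a_t,b_t$ are affine in $c$, and $a_t(c)\ge0$ on $C$. This is the setting of [9, Section 2].

**Definition 2.1** [9] Let $X,Y$ be $I$-valued random vectors on $(\Omega,\mathcal F,P_0)$, and let $\mathcal Q\ni P_0$ be a set of probability measures. We say that $X$ *dominates* $Y$ with respect to $(\theta,C,\mathcal Q)$ if
$$\mathbb E_P[\min\{\eta,\theta(c,X)\}]\ge\mathbb E_P[\min\{\eta,\theta(c,Y)\}],\qquad\forall\eta\in\mathbb R,\ c\in C,\ P\in\mathcal Q.\tag{1}$$

This is condition (iv) of [9, Proposition 3.1]. The test functions in (1) belong to $\mathcal A_{T+1}$. Taking $\eta$ large shows that (1) also holds for $\theta(c,\cdot)$ itself. An expectation without a subscript is taken under $P_0$.

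We use the density ratio neighbourhood [21] and the total variation ball:
$$\mathcal R_\Gamma=\Big\{P\ll P_0:\ \operatorname{ess\,sup}\tfrac{dP}{dP_0}\le\Gamma\operatorname{ess\,inf}\tfrac{dP}{dP_0}\Big\},\qquad\mathcal T_\rho=\Big\{P:\ \sup_{A\in\mathcal F}|P(A)-P_0(A)|\le\rho\Big\}.$$
Densities in $\mathcal R_\Gamma$ take values in $[1/\Gamma,\Gamma]$, so $\mathcal R_{1+\rho}\subset\mathcal T_\rho$. The following sets all lie between $\mathcal R_{1+\rho}$ and $\mathcal T_\rho$:

- the balls $\|dP/dP_0-1\|_q\le\rho$, for $1\le q\le\infty$;
- the Kullback–Leibler ball of radius $\rho^2$;
- the CVaR set $dP/dP_0\le1+\rho$;
- the $\rho$-contamination set of $P_0$.

The next lemma is the familiar gain–loss duality; compare [22].

**Lemma 2.1** A bounded random variable $U$ satisfies $\mathbb E_P[U]\ge0$ for all $P\in\mathcal R_\Gamma$ if and only if $\mathbb E[U_+]\ge\Gamma\,\mathbb E[U_-]$.

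*Proof* For necessity, take a density proportional to $1$ on $\{U\ge0\}$ and to $\Gamma$ on $\{U<0\}$. Conversely, a density with values in $[s,\Gamma s]$ gives $\mathbb E_P[U]\ge s(\mathbb E[U_+]-\Gamma\mathbb E[U_-])$. □

Let $\mathcal W^d$ be the set of concave functions $w:\mathbb R^d\to\mathbb R$ whose supergradients all lie in $[1,\Lambda]^d$, and put $\mathcal W=\mathcal W^m$. The *utility gap* of a pair $(X,Y)$ is
$$\operatorname{gap}(X,Y)=\sup_{w\in\mathcal W}\mathbb E[w(Y)-w(X)].$$
It never exceeds $m\Lambda$.

**Definition 2.2** Let $\mathcal Q$ be a rule, such as $\mathcal R_\Gamma$ or $\mathcal T_\rho$, that assigns an ambiguity set to each probability space. The suprema below range over all probability spaces and all $I$-valued $X,Y$.

(i) $g_{\rm all}(T,\mathcal Q)$ is the supremum of $\operatorname{gap}(X,Y)$ over the pairs satisfying (1) for every $T$-piece scalarization.

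(ii) $g_{\rm one}(T,\mathcal Q)$ is the infimum, over $T$-piece scalarizations $(\theta,C)$, of the supremum of $\operatorname{gap}(X,Y)$ over the pairs satisfying (1) for $(\theta,C)$.

Clearly $0\le g_{\rm all}\le g_{\rm one}$, and both are nonincreasing in $\mathcal Q$. Our rates are expressed through
$$\Psi(n,\rho)=\min\{n^{-2/m},(\rho n)^{-2/(m-1)}\},\qquad N(\varepsilon,\rho)=\min\{\varepsilon^{-m/2},\rho^{-1}\varepsilon^{-(m-1)/2}\},$$
where the second entries are $+\infty$ if $\rho=0$.

We need Bronshtein's theorem [20]: a uniformly bounded, uniformly Lipschitz class of concave functions on $[0,1]^d$ has, for $\varepsilon\in(0,1]$, an $\varepsilon$-net in the supremum norm with $\exp(O(\varepsilon^{-d/2}))$ elements. We combine it with the approximation argument of [15,16].

**Lemma 2.2** Let $1\le d\le m$ and $\varepsilon\in(0,1]$. There is a family of $\exp(O(\varepsilon^{-d/2}))$ functions, each a minimum of $O(\varepsilon^{-d/2})$ affine functions with slopes in $[1,\Lambda]^d$, with the following property. Every $w\in\mathcal W^d$ with $0\le w(0)\le m\Lambda$ is within $\varepsilon$ of a member of the family, uniformly on $[0,1]^d$.

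*Proof* Take an $\varepsilon/2$-net inside the class. It suffices to approximate each element $w$ of the net within $\varepsilon/2$. The set $\{x-p:x\in[0,1]^d,\ p\in\partial w(x)\}$ is bounded, so it has a $\sqrt\varepsilon$-net of $O(\varepsilon^{-d/2})$ points $x_j-p_j$ of the same form. If $x-p$ is within $\sqrt\varepsilon$ of $x_j-p_j$, then
$$0\le w(x_j)+p_j^\top(x-x_j)-w(x)\le(p_j-p)^\top(x-x_j)\le\tfrac14|(x-p)-(x_j-p_j)|^2\le\varepsilon/4.$$
So the minimum of these tangent planes is the required approximation. □

## 3 Utility guarantees of multivariate robust stochastic dominance

Ambiguity creates slack that can absorb an error with a small Lipschitz constant. We first show that, up to such an error, the slopes of a concave function can be confined to finitely many hyperplanes.

**Lemma 3.1** Let $w\in\mathcal W$ with $w(0)=0$, let $L\ge1$ be an integer, and put $\lambda=(\Lambda-1)/L$. There are functions $w_{ik}\in\mathcal W^{m-1}$ with $0\le w_{ik}(0)\le m\Lambda$ such that
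$$\tilde w(x)=\min_{1\le i\le m,\ 0\le k\le L}\{(1+k\lambda)x_i+w_{ik}(x_{-i})\}$$
satisfies
$$|(w-\tilde w)(x)-(w-\tilde w)(y)|\le\lambda\|x-y\|_1,\qquad x,y\in I.\tag{2}$$
Here $x_{-i}$ is $x$ with its $i$th coordinate removed.

*Proof* For $p\in[1,\Lambda]^m$ let $\beta(p)=\max_{x\in I}\{w(x)-p^\top x\}$. This function is convex and continuous, with values in $[0,m\Lambda]$. For $x\in I$, the convex function $\phi_x(p)=p^\top x+\beta(p)$ has minimum $w(x)$, attained at every $p\in\partial w(x)$.

Let $S$ be the set of $p\in[1,\Lambda]^m$ having a coordinate in $\{1,1+\lambda,\dots,\Lambda\}$. It is the union of the boundaries of the grid cubes of side $\lambda$. Put $\tilde w(x)=\min_{p\in S}\phi_x(p)$. Minimizing separately over each hyperplane $p_i=1+k\lambda$ shows that $\tilde w$ has the stated form.

Fix $x\in I$, $p\in\partial w(x)$, and a closed grid cube containing $p$. Let $q$ minimize $\phi_x$ over $S$. If $q$ is outside the cube, the segment from $p$ to $q$ meets the boundary of the cube. By convexity, $\phi_x$ is at most $\phi_x(q)$ at the meeting point. We may therefore take $q$ in the cube. Then $q\in\partial\tilde w(x)$ and $\|p-q\|_\infty\le\lambda$. Integrating along the segment from $y$ to $x$ gives (2). □

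**Proposition 3.1** There is a constant $b\ge1$, depending only on $m$ and $\Lambda$, with the following property. Let $\varepsilon\in(0,1]$, $\rho\in[0,1]$ and $N=N(\varepsilon,\rho)$. There is a family $\mathcal V\subset\mathcal A_{\lfloor bN\rfloor}$ of at most $\exp(bN)$ functions such that
$$\mathbb E_P[v(X)]\ge\mathbb E_P[v(Y)],\qquad\forall v\in\mathcal V,\ P\in\mathcal R_{1+\rho},\tag{3}$$
implies $\operatorname{gap}(X,Y)\le2\varepsilon$.

*Proof* We may restrict attention to $w\in\mathcal W$ with $w(0)=0$. If $N=\varepsilon^{-m/2}$, take the family of Lemma 2.2 with $d=m$ and use only $P=P_0$.

Otherwise $\rho>0$. Put $L=\lceil3(\Lambda-1)/\rho\rceil\lesssim1/\rho$, so that $\lambda\le\rho/3$. In the formula for $\tilde w$, let each $w_{ik}$ range over the family of Lemma 2.2 with $d=m-1$. This produces $\exp(O(N))$ functions $u$, each with $O(N)$ pieces and slopes in $[1,\Lambda]^m$. Every $\tilde w$ is within $\varepsilon$ of one of them on $I$. Let $\mathcal V$ consist of the functions $v(x)=u(x)-\mathbf 1^\top x$, which are nondecreasing, and of the $m$ coordinate functions.

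Write $U=X-Y$. By (3) and Lemma 2.1, $\mathbb E[(U_i)_+]\ge(1+\rho)\mathbb E[(U_i)_-]$. Equivalently, $(2+\rho)\mathbb E[U_i]\ge\rho\,\mathbb E|U_i|$, and so $\mathbb E[U_i]\ge\lambda\mathbb E|U_i|$. Given $w$, choose $u$ within $\varepsilon$ of $\tilde w$. Then (2) and (3) give
$$\mathbb E[w(X)-w(Y)]\ge\mathbb E[v(X)-v(Y)]+\sum_{i=1}^m\big(\mathbb E[U_i]-\lambda\mathbb E|U_i|\big)-2\varepsilon\ge-2\varepsilon.\qquad\square$$

**Theorem 3.1** For all $T\ge1$ and $\rho\in[0,1]$,
$$g_{\rm all}(T,\mathcal R_{1+\rho})\lesssim\Psi(T,\rho),\qquad g_{\rm one}(T,\mathcal R_{1+\rho})\lesssim\Psi(1+\log T,\rho).$$

*Proof* Let $n=T$ in the first case and $n=1+\log T$ in the second. Put $\varepsilon=16b^2\Psi(n,\rho)$. If $\varepsilon>1$, the trivial bound $m\Lambda$ suffices. Otherwise $1\le N(\varepsilon,\rho)\le n/(4b)$. Let $\mathcal V=\{v_1,\dots,v_l\}$ be the family of Proposition 3.1.

In the first case, each $v_j$ is itself a $T$-piece scalarization that does not depend on $c$. Hence (3) holds.

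In the second case, choose $A>0$ with $|v_j|\le A$ on $I$ for all $j$. Take $C=\mathbb R^m_+$ and
$$\theta(c,x)=\min_{1\le j\le l}\{v_j(x)+2A(j^2-2jc_1)\}.$$
Since $j^2-2jk=(j-k)^2-k^2$, we have $\theta(ke_1,\cdot)=v_k-2Ak^2$ on $I$. Hence (1) implies (3). The number of pieces is at most $bN\exp(bN)\le\exp(n/2)\le T$, where we used $n\ge4$. □

**Remark 3.1** The guarantee is itself robust. If $P\in\mathcal R_{\sqrt\Gamma}$, then the density ratio neighbourhood of $P$ with ratio $\sqrt\Gamma$ is contained in $\mathcal R_\Gamma$. So the bounds of Theorem 3.1 also hold, with other constants, when the gap is evaluated under any $P\in\mathcal R_{\sqrt{1+\rho}}$.

## 4 Kinks that min-biaffine functions cannot follow

We now construct a utility with kinks on many small paraboloid caps. We then show that a concave function of low complexity can place only a small part of its curvature on these caps.

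Fix integers $1\le K\le J$ and a small constant $a=a(m)\in(0,1]$, specified in Lemma 4.1. Put
$$h=\frac1{16J},\qquad\mu=ah^2,\qquad H=K\mu,\qquad M=KJ^{m-1},\qquad D=\operatorname{diag}(h,\dots,h,H).$$
Then
$$H\le\frac1{256K},\qquad h^{m-1}H\asymp M\mu^m.\tag{4}$$
Let $t_i=\frac12+\frac i{8K}$. For $\nu=(j,k)\in\{1,\dots,J\}^{m-1}\times\{1,\dots,K\}$, define the centre $z_\nu=(z_j',t_{2k-1})$, where $z'_j=\frac12\mathbf 1+4hj\in\mathbb R^{m-1}$. Given heights $\zeta=(\zeta_\nu)\in[0,1]^M$, the $\nu$th *cap* consists of the points
$$Z_\nu(y')=z_\nu+D\,(y',\ \zeta_\nu+|y'|^2),\qquad y'\in B'.$$
All caps, and their vertical translates by at most $H$, lie in $[\frac14,\frac78]^m$. Finally, put
$$\gamma=\frac{\Lambda-1}{2K-1},\qquad\sigma_i=\Lambda-i\gamma\quad(0\le i\le2K-1).$$

**Lemma 4.1** If $a$ is small enough, then for every $\zeta$ there is $w\in\mathcal W$ such that, at every point $Z$ of the cap $(j,k)$ and for $0\le d\le H$,
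$$w(Z)-w(Z-de_m)=\sigma_{2k-2}\,d,\qquad w(Z+de_m)-w(Z)=\sigma_{2k-1}\,d.\tag{5}$$

*Proof* Fix a smooth function $\chi:\mathbb R^{m-1}\to[0,1]$ that equals $1$ on $B'$ and vanishes outside $2B'$. Put
$$\omega_k(x')=\sum_j\chi(y'_j)\,(\zeta_{(j,k)}+|y_j'|^2),\qquad y'_j=(x'-z'_j)/h.$$
The supports of the summands have disjoint interiors. Hence $0\le\omega_k\le5$, and the first and second derivatives of $\omega_k$ are bounded by $b_m/h$ and $b_m/h^2$, where $b_m\ge1$ depends only on $m$. We take $a=1/(4b_m)$.

Let $f_i$ be affine functions on $\mathbb R$ with slopes $\sigma_i$ and $f_{i-1}(t_i)=f_i(t_i)$. Let $g_{2k-1}=\gamma H\omega_k$, and let $g_i=0$ for even $i$. For $0\le i\le2K-1$ define
$$F_i(x)=\frac{\Lambda+1}2\sum_{l<m}x_l-\frac{\Lambda-1}8|x'|^2+g_i(x')+f_i(x_m).$$
Since $\gamma H\le(\Lambda-1)ah^2$, the gradient and Hessian of $g_i$ have norm at most $(\Lambda-1)/4$. So $F_i$ is concave, and its gradient on $I$ lies in $[1,\Lambda]^m$. Let $w$ be the infimum of the tangent planes of all the $F_i$ at points of $I$. Then $w\in\mathcal W$, and $w=\min_iF_i$ on $I$.

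We have $F_{i-1}-F_i=\gamma(x_m-\tau_i(x'))$, where
$$\tau_{2k-1}=t_{2k-1}+H\omega_k,\qquad\tau_{2k}=t_{2k}-H\omega_k.$$
By (4), $\tau_{i+1}-\tau_i\ge\frac1{8K}-10H\ge H$. Thus the minimum is attained by $F_i$ when $\tau_i\le x_m\le\tau_{i+1}$, with the conventions $\tau_0=-\infty$ and $\tau_{2K}=+\infty$. The cap $(j,k)$ lies on the graph of $\tau_{2k-1}$, and (5) follows. □

For a concave function $v$, define the vertical second difference
$$\Delta_sv(y)=2v(y)-v(y+se_m)-v(y-se_m)\ge0.$$
We use the following identity. If $f$ is concave on $\mathbb R$ and $\kappa=-f''$ is its curvature measure, then
$$2f(t)-f(t+s)-f(t-s)=\int(s-|t-t'|)_+\,\kappa(dt').\tag{6}$$

The next lemma concerns one cap in rescaled coordinates. Its last part says that a function which is nearly affine along some direction cannot have a kink along a paraboloid.

**Lemma 4.2** Let $v:\mathbb R^m\to\mathbb R$ be concave, let $r\in(0,1)$, and put $O=\operatorname{diam}\partial v(B(5))$. For $\zeta\in[0,1]$, let $s(\zeta)$ be the average of $\Delta_rv(y',\zeta+|y'|^2)$ over $y'\in B'$. Then:

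(i) $0\le s(\zeta)\le rO$;

(ii) $\int_0^1s(\zeta)\,d\zeta\lesssim r^2O$;

(iii) if $\partial v(B(5))$ has width at most $r^2O$ in some direction, then $s(\zeta)\lesssim r^{3/2}O$ for every $\zeta$.

*Proof* Let $E=\{|y'|\le2,\ |y_m|\le3\}$. The set $E$ and its vertical translates by at most $1$ lie in $B(5)$. The supergradient inequalities at $y\pm re_m$ give $\Delta_rv\le rO$ on $E$, which proves (i). Integrating (6) along vertical lines gives
$$\int_E\Delta_rv\,dy\lesssim r^2O,\tag{7}$$
which implies (ii).

For (iii), let $\tau=(\tau',\tau_m)$ be a unit vector such that $\tau^\top p$ varies by at most $r^2O$ over $p\in\partial v(B(5))$. Write $y(y')=(y',\zeta+|y'|^2)$. For $t\in[0,1]$, the point $y(y')+t\tau$ lies in $E$. The increments of $v$ along $t\tau$ from the three points $y(y')$, $y(y')\pm re_m$ differ by at most $r^2O$. Hence
$$\Delta_rv(y(y'))\le\Delta_rv(y(y')+t\tau)+2r^2O.$$
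The map $(y',t)\mapsto y(y')+t\tau$ has Jacobian $\ell(y')=|\tau_m-2\tau'^\top y'|$. It is at most two-to-one, because a line meets the paraboloid at most twice. The area formula and (7) therefore yield
$$\int_{B'}\ell(y')\,\Delta_rv(y(y'))\,dy'\lesssim r^2O.$$
So the set where $\ell>\sqrt r/4$ contributes $\lesssim r^{3/2}O$ to $s(\zeta)$. The rest of $B'$ is empty if $|\tau'|\le1/4$, and otherwise lies in a slab of width $\sqrt r$. As $\Delta_rv\le rO$, it also contributes $\lesssim r^{3/2}O$. □

Now let $u\in\mathcal A_n$ have all its slopes in $[0,4]^m$. Put
$$u_\nu(y)=u(z_\nu+Dy),\qquad O_\nu=\operatorname{diam}\partial u_\nu(B(5)).$$
Call $\nu$ *thick* if $\partial u_\nu(B(5))$ has width greater than $r^2O_\nu$ in every direction, and *thin* otherwise. These notions do not depend on the heights $\zeta$.

We count thick indices by comparing volumes of gradient images. This is the standard device behind Alexandrov's estimate for the Monge–Ampère measure [23].

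**Lemma 4.3** (i) $\sum_\nu O_\nu\lesssim M\mu$.

(ii) For $t>0$, the number $n(t)$ of thick indices with $t<O_\nu\le2t$ satisfies
$$n(t)\lesssim_r\min\{n,\ M(\mu/t)^m\}.$$

*Proof* (i) Subtract $u_\nu$ from one of its tangent planes at $0$. The result $v$ is convex and nonnegative, and $v(0)=0$. With $s=6\sqrt m$, the ball $B(6)$ lies in the convex hull of the points $\pm se_i$. Hence
$$\max_{B(6)}v\le V_\nu:=\sum_{i=1}^m\big(2u_\nu(0)-u_\nu(se_i)-u_\nu(-se_i)\big).$$
The subgradients of $v$ on $B(5)$ then have norm at most $V_\nu$, so $O_\nu\le2V_\nu$.

On any line parallel to an axis, the curvature measure of $u$ has mass at most $4$. For $i<m$, the centres form $M/J$ rows in direction $e_i$, with spacing $4h$. By (6), the $i$th terms of $V_\nu$ sum to $O(h)$ along each row. In direction $e_m$, the centres form $M/K$ columns with spacing at least $H$, and the $m$th terms sum to $O(H)$ along each column. The total is $O(hM/J+HM/K)=O(M\mu)$.

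(ii) Let $\nu$ be thick, and let $\Pi_\nu$ be the convex hull of $\partial u_\nu(B(5))$. By John's ellipsoid theorem, a convex body of minimal width $\omega$ in $\mathbb R^m$ contains a ball of radius $\omega/(2m)$. So $\Pi_\nu$ contains a ball of radius $2\kappa O_\nu$, where $\kappa=r^2/(4m)$. Let $B_\nu$ be the concentric ball of radius $\kappa O_\nu$.

Consider the nonnegative convex function
$$F(p)=\sup_y\{u_\nu(y)-u_\nu(0)-p^\top y\}.$$
If $p\in\partial u_\nu(y)$ with $y\in B(5)$, and $p_0\in\partial u_\nu(0)$, then $F(p)\le(p_0-p)^\top y\le5O_\nu$. By convexity, $F\le5O_\nu$ on $\Pi_\nu$.

A point $p\in B_\nu$ is interior to the domain of $F$, so the supremum is attained at some $y$, and $p\in\partial u_\nu(y)$. If $y\ne0$, then
$$5O_\nu\ge F\big(p-\kappa O_\nu y/|y|\big)\ge F(p)+\kappa O_\nu|y|.$$
Thus $|y|\le5/\kappa$, and
$$B_\nu\subset D\,\partial u\big(z_\nu+DB(5/\kappa)\big).$$

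A convex function is differentiable almost everywhere on its domain. Applied to the conjugate of $-u$, this shows that almost every vector is a supergradient of $u$ at no more than one point. Each point lies in at most $(10/\kappa+1)^m$ of the sets $z_\nu+DB(5/\kappa)$, since the points $D^{-1}z_\nu$ form a grid with spacings at least $1$. Hence almost every point lies in at most $(10/\kappa+1)^m$ of the balls $B_\nu$. It follows that $n(t)\,t^m\lesssim_r\operatorname{vol}(\bigcup B_\nu)$, where the union is over the indices counted by $n(t)$.

We bound this volume in two ways. The union lies in $D[0,4]^m$, whose volume is $O(M\mu^m)$ by (4). Also, $\Pi_\nu$ has diameter at most $2t$ and contains $Dp$ for one of the at most $n$ slopes $p$ of $u$. So the union is covered by $n$ balls of radius $2t$. These two bounds prove (ii). □

Let $Z=Z_\nu(y')$, where $\nu$ and $y'\in B'$ are independent and uniformly distributed. For a nondecreasing concave function $u$, write $[u]=u(\mathbf 1)-u(0)$. If $x\in I_0:=[\frac14,1]^m$ and $p\in\partial u(x)$, then $p^\top x\le u(x)-u(0)$. Therefore
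$$\|p\|_1\le4[u].\tag{8}$$

**Proposition 4.1** For every $\delta\in(0,1)$ there are $r,\alpha\in(0,1)$, depending only on $m$ and $\delta$, with the following property. Put $d=rH$ and consider the inequality
$$\mathbb E[\Delta_du(Z)]\le\delta\,\frac dK\,[u].\tag{9}$$

(i) If $n\le\alpha M$, then (9) holds for every $\zeta$ and every $u\in\mathcal A_n$.

(ii) If $(\theta,C)$ is a $T$-piece scalarization and $1+\log T\le\alpha M$, then there is $\zeta$ such that (9) holds for all $u=\min\{\eta,\theta(c,\cdot)\}$ with $c\in C$ and $\eta\in\mathbb R$.

*Proof* If $[u]=0$, then $u$ is constant on $I$ and (9) is trivial. Otherwise normalize $u$ so that $u(0)=0$ and $[u]=1$. Then delete the pieces that are active nowhere on $I_0$. This does not change the left side of (9). By (8), the remaining slopes lie in $[0,4]^m$, so Lemma 4.3 applies.

Let $s_\nu(\zeta_\nu)$ be the average of Lemma 4.2 for $v=u_\nu$. Since $d/K=r\mu$, we must prove
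$$\sum_\nu s_\nu(\zeta_\nu)\le\delta rM\mu.$$
By Lemma 4.2(ii)–(iii) and Lemma 4.3(i), we can fix $r=r(m,\delta)$ so small that, for every $\zeta$,
$$\sum_{\nu\text{ thin}}s_\nu(\zeta_\nu)+\sum_\nu\int_0^1s_\nu(t)\,dt\le\tfrac14\delta rM\mu.\tag{10}$$

(i) Apply Lemma 4.2(i), and sum Lemma 4.3(ii) over $t\in2^{\mathbb Z}$, splitting the sum at $t=\mu(M/n)^{1/m}$. As $m\ge2$, both parts are geometric series, and
$$\sum_{\nu\text{ thick}}s_\nu(\zeta_\nu)\le r\sum_{t}2t\,n(t)\lesssim_rM\mu\,(n/M)^{1-1/m}.$$
For small $\alpha$, this and (10) prove (i).

(ii) Choose the $\zeta_\nu$ independently and uniformly in $[0,1]$, and first fix $u$. By the second bound in Lemma 4.3(ii), the thick indices with $O_\nu>A\mu$ contribute $\lesssim_rA^{1-m}M\mu$. Fix $A=A(m,\delta)$ so that this contribution is at most $\frac14\delta rM\mu$.

For the other thick indices, the variables $s_\nu(\zeta_\nu)$ are independent and take values in $[0,rA\mu]$. By Hoeffding's inequality, their sum exceeds its mean by more than $\frac14\delta rM\mu$ with probability at most $\exp(-\delta^2M/(8A^2))$. Together with (10), this gives
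$$\Pr\Big\{\sum_\nu s_\nu(\zeta_\nu)>\tfrac34\delta rM\mu\Big\}\le\exp\Big(-\frac{\delta^2M}{8A^2}\Big).\tag{11}$$

Next we cover the normalized test functions, uniformly on $I_0$, with accuracy $\xi=\delta r\mu/16$. Take a set $G\subset I_0$ of $O(\xi^{-m})$ points that is $\xi/16$-dense in the maximum norm. By (8), accuracy $\xi/2$ on $G$ is enough.

At each point of $G\cup\{0\}$, the $T+1$ pieces of $\min\{\eta,\theta(c,\cdot)\}$ are affine functions of $(c,\eta)\in\mathbb R^{m+1}$. Their pairwise comparisons define an arrangement of $O(|G|T^2)$ hyperplanes, which has $O((|G|T^2)^{m+1})$ faces. On each face, the vector $(u(x)-u(0))_{x\in G}$ is affine in $(c,\eta)$. Its normalization therefore lies in the maximum-norm unit ball of a subspace of dimension at most $m+2$. Any subset of such a ball has an internal $\xi/2$-net with at most $(1+4/\xi)^{m+2}$ elements.

Since $1/\xi\lesssim_\delta J^2\le M^2$, we obtain a $\xi$-net $\mathcal N$ of normalized test functions with
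$$\log|\mathcal N|\lesssim_\delta1+\log T+\log M.$$
The hypothesis gives $1+\log T\le\alpha M$, and in particular $M\ge1/\alpha$. For small $\alpha$ we thus have $\log|\mathcal N|<\delta^2M/(8A^2)$. By (11), some $\zeta$ satisfies the bound $\frac34\delta rM\mu$ for all members of $\mathcal N$. Passing to an arbitrary normalized test function changes each second difference by at most $4\xi=\frac14\delta r\mu$. This proves (ii). □

## 5 Sharp rates and resulting risk-averse optimization

We turn Proposition 4.1 into a pair of random vectors. Given $\Gamma\ge1$ and $\pi\in(0,\frac78]$, let $P_0$ choose one of three scenarios, independently of $Z$:
$$(X,Y)=\begin{cases}(\pi\mathbf 1,\ 0)&\text{with probability }\frac12,\\[2pt](Z+de_m,\ Z)&\text{with probability }\frac{\Gamma}{2(1+\Gamma)},\\[2pt](Z-de_m,\ Z)&\text{with probability }\frac1{2(1+\Gamma)}.\end{cases}\tag{12}$$
Both vectors take values in $[0,\frac78]^m$. In the first scenario, a nondecreasing concave function $u$ gains at least $\pi[u]$, while a utility $w\in\mathcal W$ gains at most $m\Lambda\pi$. We will choose $\pi$ large enough to compensate every test function for the other two scenarios, and too small to compensate the utility of Lemma 4.1.

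**Theorem 5.1** Let $m\ge2$, $\Lambda>1$ and $\rho_0=(\Lambda-1)/(512m\Lambda)$. For all $T\ge1$, all $\rho\in[0,\rho_0]$ and every rule $\mathcal Q$ with $\mathcal R_{1+\rho}\subset\mathcal Q\subset\mathcal T_\rho$,
$$g_{\rm all}(T,\mathcal Q)\asymp\Psi(T,\rho),\qquad g_{\rm one}(T,\mathcal Q)\asymp\Psi(1+\log T,\rho).$$

*Proof* The upper bounds follow from Theorem 3.1. For the lower bounds it suffices to treat $\mathcal Q=\mathcal T_\rho$.

Put $\delta=(\Lambda-1)/(16m\Lambda)=32\rho_0$, and take $r,\alpha$ from Proposition 4.1. Let $n=T+1$ for $g_{\rm all}$ and $n=1+\log T$ for $g_{\rm one}$. Choose
$$K=\big\lfloor\min\{(n/\alpha)^{1/m},\ \rho_0/\rho\}\big\rfloor,\qquad J=\big\lceil(n/(\alpha K))^{1/(m-1)}\big\rceil.$$
Then $1\le K\le J$, $n\le\alpha M$ and $32\rho\le\delta/K$. Moreover,
$$\mu\asymp(K/n)^{2/(m-1)}\asymp\Psi(n,\rho).$$
By Proposition 4.1, there is $\zeta$ such that (9) holds for all the test functions $u$ concerned. Define $(X,Y)$ by (12) with $\Gamma=1$ and $\pi=2\delta d/K$.

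Let $P\in\mathcal T_\rho$. The first scenario has $P$-probability at least $\frac14$, so it contributes at least $\pi[u]/4$ to $\mathbb E_P[u(X)-u(Y)]$. Let $U$ equal $u(X)-u(Y)$ in the other two scenarios and $0$ in the first. Then $\mathbb E[U]=-\frac14\mathbb E[\Delta_du(Z)]$, and $|U|\le4d[u]$ by (8). Hence $\mathbb E_P[U]\ge\mathbb E[U]-8\rho d[u]$, and (9) gives
$$\mathbb E_P[u(X)-u(Y)]\ge\frac{[u]}4\Big(\pi-\frac{\delta d}K-32\rho d\Big)\ge0.$$
So $X$ dominates $Y$.

On the other hand, the utility $w$ of Lemma 4.1 has $\Delta_dw(Z)=\gamma d$, with $\gamma\ge(\Lambda-1)/(2K)$. Therefore
$$\mathbb E[w(Y)-w(X)]\ge\frac{\gamma d}4-\frac{m\Lambda\pi}2\ge\frac{\Lambda-1}{16}\cdot\frac dK=\frac{\Lambda-1}{16}\,r\mu\gtrsim\Psi(n,\rho).\qquad\square$$

Theorem 5.1 shows that ambiguity leaves the order unchanged while $\rho\lesssim n^{-1/m}$, and improves it beyond that level. It also shows that the shape of the ambiguity set does not affect the rate. We next allow large density ratios.

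**Theorem 5.2** Let $m\ge2$, $\Lambda>1$ and $T\ge1$.

(i) If $1<\Gamma<\Lambda$, then
$$g_{\rm all}(T,\mathcal R_\Gamma)\asymp_\Gamma T^{-2/(m-1)},\qquad g_{\rm one}(T,\mathcal R_\Gamma)\asymp_\Gamma(1+\log T)^{-2/(m-1)}.$$

(ii) If $\Gamma\ge\Lambda$, then both quantities are zero.

*Proof* (i) The upper bounds follow from Theorem 3.1 with $\rho=\min\{\Gamma-1,1\}$. For the lower bounds, put
$$\delta=\frac{\Lambda-\Gamma}{2m\Lambda(1+\Gamma)},\qquad K=1,\qquad J=\big\lceil(n/\alpha)^{1/(m-1)}\big\rceil,$$
with $n$ as in the previous proof and $r,\alpha,\zeta$ from Proposition 4.1. Use (12) with $\pi=\delta d$.

For a test function $u$, the variable $U=u(X)-u(Y)$ is nonnegative in the first two scenarios and nonpositive in the third. Hence, by (9),
$$\mathbb E[U_+]-\Gamma\,\mathbb E[U_-]\ge\frac{\pi[u]}2-\frac{\Gamma}{2(1+\Gamma)}\mathbb E[\Delta_du(Z)]\ge0.$$
By Lemma 2.1, $X$ dominates $Y$ over $\mathcal R_\Gamma$. Since $K=1$, the two slopes in (5) are $\Lambda$ and $1$. Thus
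$$\mathbb E[w(Y)-w(X)]\ge\frac{(\Lambda-\Gamma)d}{2(1+\Gamma)}-\frac{m\Lambda\delta d}2=\frac{(\Lambda-\Gamma)d}{4(1+\Gamma)}\gtrsim_\Gamma n^{-2/(m-1)}.$$

(ii) Take $\theta(c,x)=c^\top x$ and $C=\mathbb R^m_+$. By Lemma 2.1, dominance gives $\mathbb E[(X_i-Y_i)_+]\ge\Lambda\,\mathbb E[(X_i-Y_i)_-]$ for each $i$. Every $w\in\mathcal W$ satisfies
$$w(X)-w(Y)\ge\sum_i\big((X_i-Y_i)_+-\Lambda(X_i-Y_i)_-\big).$$
Taking expectations completes the proof. □

**Remark 5.1** Suppose that $P_0\in\mathcal Q$ and $\|dP_1/dP_2\|_\infty\le B$ for all $P_1,P_2\in\mathcal Q$, where $B>1$. This is the bound following Assumption 3.1 of [9], with $q=\infty$. Then $\mathcal Q\subset\mathcal R_{B^2}$. Apply Theorem 5.2 with $\Gamma=B^2$ and $\Lambda=2B^2$. It shows that no finite $B$ and $T$ can make the relation of [9] imply, for all pairs $(X,Y)$, dominance for all nondecreasing concave utilities. This is so even if the conclusion is required only under $P_0$.

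**Remark 5.2** Take $\rho=0$ in Theorem 5.1. Every nonnegative mixture $\varphi$ of the test functions of all $T$-piece scalarizations satisfies $\mathbb E[\varphi(X)]\ge\mathbb E[\varphi(Y)]$ in our example. Hence $\sup_I|w-\varphi|\gtrsim T^{-2/m}$. In the worst case, the mixtures in [9, Proposition 3.1(iii)] therefore approximate concave utilities no better, in order, than a single $T$-piece function.

We finally consider the optimization problem of [9, Section 4]:
$$\min_{z\in Z_0}\ \phi(z)\quad\text{s.t.}\quad G(z)\text{ dominates }Y\text{ with respect to }(\theta,C,\mathcal Q).\tag{13}$$
Let $\vartheta$ be its optimal value. Let $\vartheta_{\mathcal W}$ be the optimal value when the constraint is replaced by $\operatorname{gap}(G(z),Y)\le0$. Call an instance *$(L,\ell,s)$-regular* if the following conditions hold:

- $Z_0$ is convex and compact with diameter at most $\ell$, and $\phi$ is $L$-Lipschitz;
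- $Y$ and $G(z)$ are $I$-valued, and each component of $G(z)(\omega)$ is concave in $z$;
- $\operatorname{gap}(G(\bar z),Y)\le-s<0$ for some $\bar z\in Z_0$.

**Corollary 5.1** Let $\rho$ and $\mathcal Q$ be as in Theorem 5.1, and let $T\ge1$.

(i) There is a $T$-piece scalarization such that every $(L,\ell,s)$-regular instance satisfies
$$\vartheta_{\mathcal W}-\vartheta\lesssim\frac{L\ell}s\,\Psi(1+\log T,\rho).$$

(ii) For every $T$-piece scalarization there is a $(1,\frac18,\frac1{16})$-regular instance, with one decision variable and affine $\phi$ and $G$, such that
$$\vartheta_{\mathcal W}-\vartheta\gtrsim\Psi(1+\log T,\rho).$$

If all $T$-piece scalarizations are imposed in (13), both statements hold with $T$ in place of $1+\log T$.

*Proof* (i) By Theorem 3.1, every feasible $z$ has $\operatorname{gap}(G(z),Y)\le\varepsilon$, where $\varepsilon\lesssim\Psi(1+\log T,\rho)$. The function $z\mapsto\operatorname{gap}(G(z),Y)$ is convex. It is therefore nonpositive at $(sz+\varepsilon\bar z)/(s+\varepsilon)$, and this point is within $\ell\varepsilon/s$ of $z$.

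(ii) Take $(X,Y)$ from the proof of Theorem 5.1. Put $Z_0=[0,\frac18]$, $\phi(z)=z$ and $G(z)=X+z\mathbf 1$. The instance is regular because $G(\frac18)\ge Y+\frac1{16}\mathbf 1$. The point $z=0$ is feasible in (13), so $\vartheta=0$. The inequality $\operatorname{gap}(G(z),Y)\le0$ forces $m\Lambda z\ge\operatorname{gap}(X,Y)$, which gives the claim.

The proof for all $T$-piece scalarizations is the same. □

## 6 Conclusion

For outcomes in a cube and concave utilities with marginal utilities in $[1,\Lambda]$, we found the exact order of the expected utility loss that multivariate robust second-order dominance permits. Ambiguity of a fixed small radius replaces the dimension $m$ by $m-1$ in the rate. Enlarging a density ratio neighbourhood does not improve the exponent further until the ratio reaches $\Lambda$, where the loss disappears. Below that threshold, a single scalarization function needs exponentially many pieces, and our construction attains this order.

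The lower bounds also apply to the larger class of all nondecreasing concave utilities with marginal utilities at most $\Lambda$. The improved upper bound uses the positive lower bound on marginal utilities, and we do not know whether it extends to that class. Moment-based ambiguity sets are also not covered by our analysis.
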